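# On Contrast Normalization and the Generalization Performance of Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Local contrast normalization has no trainable parameters, and only one number in it, a mean over the image, is not local. We ask what this number contributes to the VC dimension of a Convolutional Neural Network (CNN). For depth $d$, $W$ parameters and $n\times n$ images, we prove the lower bound $\Omega(Wd\log n)$. For rectified linear CNNs at high resolution we prove a matching upper bound, and show that replacing the mean by a constant lowers the VC dimension to $O(W\log n)$. With layer normalization, the order is $Wd\log n$ at every admissible resolution. In particular, a normalized CNN of fixed width needs a training set at least cubic in its depth, although its number of parameters is linear.**

## I. Introduction

Kabkab, Hand and Chellappa [1] studied CNNs whose layers consist of a filter bank, rectification, pooling and local contrast normalization. By counting operations, they obtained a sufficient training set size of the form $M'd^4$. The factor $M'$ is polynomial in the side $n$ of the image, and a network that subsamples in every layer needs $n\ge 2^{d-1}$. For such networks the bound is therefore exponential in $d$.

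Normalization enters that analysis only through its computational cost. However, it differs from the other sublayers in one respect: its denominator involves the mean contrast $\mu$ of the entire image. In this paper, we ask whether this one parameter-free scalar per layer changes the number of examples needed for generalization.

Without weight sharing, piecewise polynomial networks have VC dimension $O(W^2)$ [4]. For rectified linear networks, the largest VC dimension lies between $\Omega(Wd\log(W/d))$ and $O(Wd\log W)$ [5], [6]. The upper bound has been adapted to CNNs without normalization [7], [8]. In [8], the resolution $r$ contributes $Wd\log r$ to the upper bound but only $W\log r$ to the lower bound. The closest result to ours is that of Yang, Srebro and Li [9], who show that the logarithm of the input length does multiply $Wd$ for Transformers, where attention connects all positions. As for normalization, Ni et al. [10] give VC lower bounds for fully connected networks with layer normalization, and Pfrommer et al. [11] observe experimentally that normalization lets a CNN pass messages beyond its receptive field.

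We show that $\mu$ lets a CNN decode $\Omega(\log n)$ bits of a weight per layer. This gives the lower bound $\Omega(Wd\log n)$ for the layers of [1]. At fixed width and the smallest possible resolution, this is $\Omega(d^3)$, whereas the lower bounds of [6], [8] have order $d^2$.

We then prove upper bounds for the rectified linear version of the architecture. Here the standard argument loses a factor $d$, because every average of normalized values multiplies the algebraic degree by the number of pixels. We remove this loss at high resolution by treating the means as free variables and then eliminating them.

Section II describes the networks, section III proves the bounds, and section IV translates them into training set sizes.

## II. Network architecture

Fix integers $f\ge1$, $p\ge2$, $d'\ge1$ and an odd $g\ge1$. All implied constants depend only on these. Write $\rho(t)=\max\{0,t\}$ and $[K]=\{0,\dots,K-1\}$.

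The input consists of three $n\times n$ maps. Each of the $d$ convolutional layers outputs $N$ maps and has four sublayers.

(i) *A filter bank* with $f\times f$ filters and no padding. It is either the *tanh bank* $y_j=a_j\tanh(\sum_i k_{ij}*x_i)$ of [1], or the usual *affine bank* $y_j=b_j+\sum_i k_{ij}*x_i$.

(ii) *Rectification* by $\rho$.

(iii) *Maximum or average pooling* over disjoint $p\times p$ windows. Incomplete windows at the right and bottom are discarded. In layer $d$, one window covers the whole map.

(iv) *Normalization*, which sends the pooled maps $y$ to $v_i(\pi)/D(\pi)$ at each pixel $\pi$. In [1],

$$v_i(\pi)=y_i(\pi)-\sum_{j,\tau}w_\tau y_j(\pi+\tau),\qquad \sigma(\pi)=\sum_{j,\tau}w_\tau v_j(\pi+\tau)^2,$$

$$\mu=\operatorname{mean}_\pi\sigma(\pi),\qquad D(\pi)=\max\{\mu,\sigma(\pi)\}.$$

Here $w$ is a positive $g\times g$ window, such as a Gaussian. We omit terms outside the map. If $\mu=0$, then $v=0$ and the output is $0$.

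We call this normalization **(C)** and consider three variants.

- **(R)** replaces $\sigma$ by $\sqrt\sigma$ throughout, as in [2].
- **(L)** is layer normalization [3]: $v=y-\operatorname{mean}(y)$ and $D=(\epsilon_0+\operatorname{mean}(v^2))^{1/2}$. The means run over all maps and pixels, and $\epsilon_0>0$ is fixed.
- **(F)** is (C) with $\mu$ frozen to a positive constant.

The network ends with $d'$ fully connected layers. The last is one threshold unit, and any others are rectified and have width $N$. Thus $W=\Theta(N^2d)$, independently of $n$.

Let $n_l$ be the side of the input of layer $l$, so that $n_{l+1}=\lfloor(n_l-f+1)/p\rfloor$ for $l<d$. We call $n$ *admissible* if $n\ge N$ and $\nu:=n_d-f+1\ge1$, and we always assume this. From the recursion and its consequence $n_l+p+f\le p(n_{l+1}+p+f)$, we get

$$n_l-f+1\ge p^{d-l}\nu,\qquad n=\Theta(p^d\nu).\tag{1}$$

In particular, $d=O(\log n)$ and $\log W=O(\log n)$.

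## III. Relationship between normalization and VC dimension

### A. Problem formulation

Let $\mathcal H$ be the set of boolean functions obtained from one such architecture by varying its parameters $\theta\in\mathbb R^W$. We seek the order of $\mathrm{VCdim}(\mathcal H)$.

The lower bound uses an intermediate model, similar to Deep Sets [12]. Put $\alpha=2$ for (C), and $\alpha=1$ for (R) and (L). A *broadcast network* with $Z$ sites, width $M$ and depth $L$ receives positive numbers $z_k^0=a_k$, $k\in[Z]$. Starting from $s^0=0$, it computes

$$z_k^r=\rho\big(P^rz_k^{r-1}+b^r+c^rs^{r-1}\big)\in\mathbb R^M,\qquad s^r=\sum_k (z^r_{k,1})^\alpha .$$

It *accepts* if $z^L_{k,1}>0$ for some $k$. All sites share the parameters $P^r,b^r,c^r$ and communicate through one scalar per layer.

### B. Lower bound

We first show that broadcast networks shatter large sets. The proof combines the storage of labels in weights [5], [6] with the iteration of a sawtooth map [13], each tooth being held by a different site.

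**Lemma 1** *Let $J\ge4$, $H\ge2$ and $K=2^b\ge2$ be integers. Broadcast networks with $JK$ sites, width $2H+8$ and depth $6J$ shatter $J^2H^2b$ inputs.*

*Proof:* An input is indexed by an address $(i,j,c)\in[H]^2\times[J]$, a round $r\in[J]$ and a bit position $\beta\in[b]$. Set $e_k=1$ if $k=rK+\kappa$ for some $\kappa\in[K]$ whose bit $\beta$ is $1$, and $e_k=0$ otherwise. Let $a_k-1$ be the integer whose mixed-radix digits, most significant first, are $i$, $j$, the $\lceil\log_2J\rceil$ bits of $c$, $e_k$ and $k$.

Define

$$\Lambda(t)=\rho(1-|2t-1|),\qquad F(t)=\sum_{\kappa\in[K]}\Lambda(Kt-\kappa)^\alpha .$$

The function $F$ maps each interval $I_\kappa=(\kappa/K,(\kappa+1)/K)$ onto $(0,1]$.

Fix a labeling. For a given address, let $\kappa_r\in[K]$ have as its bits the $b$ labels of round $r$. Taking preimages successively, we find $t_{ijc}\in(0,1)$ whose $r$-th iterate under $F$ lies in $I_{\kappa_r}$ for every $r\in[J]$.

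The network has three parts. Throughout, at most six units per layer carry nonnegative values forward unchanged.

*Unpacking.* For integers $Q\ge1$ and $0\le a<HQ$,

$$\lfloor a/Q\rfloor=\sum_{u=1}^{H-1}\big(\rho(a-uQ+1)-\rho(a-uQ)\big).$$

One layer therefore splits off a leading digit. After $\lceil\log_2J\rceil+3$ layers, site $k$ has $i,j,c,e_k,k$ as affine functions of its state.

*Lookup.* We use two layers for each $c'\in[J]$. The first holds $\rho(i-u)$ and $\rho(j-u)$ for $u\in[H]$, and $\rho(\pm(c-c'))$. Every function of $i$ alone or of $j$ alone is affine in these units. The second layer can therefore hold

$$\rho\big(t_{ujc'}-1(i\ne u)-|c-c'|\big),\qquad u\in[H].$$

The running total of these units, over all $u$ and $c'$, ends at $t_{ijc}$.

*Decoding.* Start from $t=t_{ijc}$. In each round $r'\in[J]$, two layers place $h_k=\Lambda(Kt+r'K-k)$ in the first coordinate of site $k$. Since $t\in I_{\kappa_{r'}}$, only the site $k=r'K+\kappa_{r'}$ has $h_k>0$. The broadcast scalar is thus $F(t)$, which serves as the next $t$.

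Each site also accumulates $\rho(h_k+e_k-1)=e_kh_k$ over the rounds. Two final layers move this sum to the first coordinate. It is positive at some site exactly when bit $\beta$ of $\kappa_r$ is $1$, as required.

The depth is $\lceil\log_2J\rceil+4J+5\le6J$, and we pad with identity layers. ■

We now embed broadcast networks in CNNs. Put $\ell=\lfloor d/2\rfloor$ and suppose that

$$3g(Z+1)\le p^{d-\ell-1}\nu.\tag{2}$$

In the input of layer $l\le\ell+1$, give column $c$ (counted from $0$) the index $\lfloor c/p^{\ell+1-l}\rfloor$. Let $B$ consist of the pixels of index $0$, and the *stripe* $A_k$, $k\in[Z]$, of those of index $3g(k+1)$. Let $A=\bigcup_kA_k$, and let $G$ be the rest of the map. The stripes have equal widths. At least $3g-1$ columns separate them from each other, from $B$ and from the right border.

Our filters use only the tap that preserves pixel coordinates, so a convolution acts pixelwise and crops the right and bottom. In layers $l\le\ell$, each pooling window lies in a single one of $A_k$, $B$, $G$, and is sent to the region of the same name. By (1) and (2), a pixel in the top row of a stripe is never cropped, up to and including layer $d$.

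We number the maps from $0$ and always keep map $0$ equal to zero before normalization. For the output $x$ of a layer, put $\hat x=(x_i-x_0)_{i\ge1}$. Normalization subtracts the same number from all maps at a pixel, so

$$\hat x(\pi)=(y_i(\pi))_{i\ge1}/D(\pi).\tag{3}$$

For the input image, put $\hat x=x$. In both cases, the next filters can apply any linear map to $\hat x(\pi)$.

Fix a finite set of images. We call $x$ *clean* if two conditions hold for each image:

- $\hat x$ has a constant value $\hat x_k$ on each stripe $A_k$.
- Its first three coordinates, the *markers* $\chi_A,\chi_B,\chi_G$, are positive on $A,B,G$ respectively and zero elsewhere.

**Lemma 2** *Consider either filter bank with (C), (R) or (L). Suppose the input $x$ of layer $l\le\ell$ is clean. Let $R$ be a matrix with $N-4$ rows, let $z_k=\rho(R\hat x_k)$, and let $\eta>0$. There are parameters for layer $l$ giving a clean output $x'$, a matrix $R'$ and an affine function $\varphi$ such that, for every image and every $k$,*

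$$\|R'\hat x'_k-(z_k,1)\|<\eta,\qquad \Big|\varphi(\chi'_A)-\sum_jz_{j,1}^\alpha\Big|<\eta\quad\text{on }A.\tag{4}$$

*Proof:* Consider the following target $Y$ for the pooled maps. Its first four maps are $0$, $\delta1_A$, $1_B$, $\delta1_G$. The remaining *data maps* vanish off $A$ and equal $(\varepsilon z_{k,1},\delta z_{k,2},\dots,\delta z_{k,N-4})$ on $A_k$.

First let $\delta=0$. We claim that, for small $\varepsilon>0$, the denominator is constant on $A$ and equals

$$D=D_0+q\varepsilon^\alpha\sum_jz_{j,1}^\alpha+o(\varepsilon^\alpha),\tag{5}$$

where $D_0>0$ and $q\ne0$ do not depend on the image.

For (C) and (R), the contribution of $B$ or of a stripe to $\sigma$ is supported within $g-1$ columns of it. These supports are disjoint, and the stripes are translates of one another. By homogeneity, $\mu=D_0+q\varepsilon^\alpha\sum_jz_{j,1}^\alpha$ exactly. Both $D_0$ and $q$ are positive, since $v\ne0$ wherever two maps differ. On $A$ we have $\sigma=O(\varepsilon^\alpha)<\mu$, so $D=\mu$ there.

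For (L), let $V$ be the number of entries of $Y$. Then

$$D^2=D_0^2-2\varepsilon\,|B||A_0|V^{-2}\sum_jz_{j,1}+O(\varepsilon^2),$$

which gives (5) with $q<0$.

Put $\lambda=D_0/D$ on $A$. As $\varepsilon\to0$, (5) gives

$$\lambda\cdot(z_k,1)\to(z_k,1),\qquad \frac{D_0(1-\lambda)}{q\varepsilon^\alpha}\to\sum_jz_{j,1}^\alpha .$$

Fix $\varepsilon$ so that both errors are below $\eta$ and, for (C) and (R), $\sigma<\mu$ on $A$. By continuity, these strict inequalities persist for some $\delta>0$, which we also fix. By (3), $\lambda\cdot(z_k,1)$ is now a fixed linear function of $\hat x'_k$, and $\lambda=D_0\chi'_A/\delta$. This defines $R'$ and $\varphi$, and proves (4) for $Y$.

It remains to produce $Y$. The affine bank does so exactly. For large $T$, the indicator of each of $A,B,G$ is $\rho(1-T\chi)$, where $\chi$ is the sum of the other two markers. The data maps are positive multiples of the coordinates of $\rho(u)$, where $u=R\hat x-T(\chi_B+\chi_G)\mathbf 1$.

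For the tanh bank we use the familiar saturated and linear limits of a sigmoid (see, e.g., [14]). Replace the indicator of a region by $\tanh(T\chi)$, where $\chi$ is now its own marker, and replace $\rho(u)$ by $\rho(T\tanh(u/T))$. For large $T$, the pooled maps have the same supports as those of $Y$ and are constant on each stripe. They tend to $Y$ as $T\to\infty$. Normalization is continuous at $Y$, so all the strict inequalities above hold for large $T$.

With either bank, $D$ is constant on $A$, so $x'$ is clean by (3). ■

**Lemma 3** *Assume (2) and $2L+2\le\ell$, and consider either filter bank with (C), (R) or (L). Represent an input $(a_k)$ by the image $(\sum_ka_k1_{A_k},1_B,1_G)$. On any finite set of inputs, every broadcast network of width $M=N-5$ and depth $L$ agrees with a member of $\mathcal H$.*

*Proof:* We show by induction on $r\le L$ that, for every $\eta>0$, the first $2r+1$ layers can be chosen with a clean output such that one linear map sends each $\hat x_k$ to within $\eta$ of $(z_k^r,s^r,1)$.

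The images are clean, so Lemma 2 gives the case $r=0$.

Suppose the claim holds for $r$. By continuity, we can arrange that $\rho(R\hat x_k)$ is as close as we wish to $(z_k^{r+1},0)$. Lemma 2 gives one more layer, from which $z_k^{r+1}$ is approximated linearly and $s^{r+1}$ is approximated by an affine function $\varphi(\chi_A)$. Apply Lemma 2 again, to these $M$ linear readouts together with $\chi_A$. Rectification does not increase their distance to the nonnegative values they approximate. The constant $1$ can now be read linearly too, and hence so can $\varphi(\chi_A)$. We choose the accuracy of this second application after $\varphi$ is fixed. This proves the claim for $r+1$.

Choose $\gamma>0$ below every positive value of $z^L_{k,1}$ on the given inputs. For small $\eta$, the linear readout of $z^L_{k,1}-\gamma/2$ is positive exactly when $z^L_{k,1}>0$. In layer $2L+2$, feed this readout minus $T(\chi_B+\chi_G)$ to map $1$, with $T$ large, and set the other maps to zero. After rectification, map $1$ is nonzero exactly on accepted inputs.

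Each later layer feeds $x_1-x_0$ to map $1$. By (3), a zero map stays zero and a positive entry in the top row of a stripe survives to the end. The fully connected layers test whether $x_1-x_0>0$. ■

**Theorem 1** *There is a constant $d_0$ such that, for $d\ge d_0$, $N\ge17$ and every admissible $n$,*

$$\mathrm{VCdim}(\mathcal H)=\Omega(Wd\log n).$$

*This holds for either filter bank, either kind of pooling, and each of (C), (R) and (L).*

*Proof:* Take $J=\lfloor d/26\rfloor$ and $H=\lfloor(N-13)/2\rfloor$. Then $12J+2\le\ell$ and $2H+8\le N-5$. Let $K=2^b$ be the largest power of two for which $Z=JK$ satisfies (2). By (1), the right side of (2) is $\Omega(\sqrt n)$. Since $n\ge2^{d-1}$, we get $b=\Omega(\log n)$ for large $d$. By Lemmas 1 and 3, $\mathcal H$ shatters $J^2H^2b=\Omega(N^2d^2\log n)$ images. ■

### C. Upper bounds

We use two facts from real algebraic geometry [15, Chapter 7 and Section 14.1]. In both, $s,\Delta\ge2$.

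**Fact 1.** The realizable sign conditions of $s$ polynomials of degree at most $\Delta$ in $k$ real variables have $(s\Delta)^{O(k)}$ connected components in total.

**Fact 2 (block elimination).** Let $\mathcal P$ consist of $s$ polynomials of degree at most $\Delta$ in $(\theta,u)\in\mathbb R^W\times\mathbb R^k$. There is a set $\mathcal Q$ of $(s\Delta)^{O(k)}$ polynomials in $\theta$, of degree $\Delta^{O(k)}$, with the following property. On each connected component of a sign condition of $\mathcal Q$, the set of sign vectors attained by $\mathcal P(\theta,\cdot)$ on $\mathbb R^k$ does not depend on $\theta$.

**Theorem 2** *Consider the affine bank with either kind of pooling, and put $E=\log n+Wd(d+\log N)$. Then $\mathrm{VCdim}(\mathcal H)$ is*

(i) *$O(Wd^2\log n)$ for (C),*

(ii) *$O(WdE)$ for (C),*

(iii) *$O(WE)$ for (F),*

(iv) *$O(Wd\log n)$ for (L).*

*Proof:* On one image, the network performs $n^{O(1)}$ sign *tests*. These are the rectifications, the pairwise comparisons in max-pooling windows, the tests $\mu>0$, the comparisons of $\sigma(\pi)$ with $\mu$, and the final threshold. When $\mu=0$ we reset it to $1$, which does not change the output. The tests fall into $O(d)$ successive stages. We call a list of outcomes a *trace*.

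We bound the number of joint traces on $m$ images, which is at least $2^m$ if they are shattered. Each part then follows because $m\le a\log m+b$, with $a\ge2$, implies $m=O(a\log a+b)$.

*(i)* Given the earlier outcomes, the $N$ entries at a pixel are polynomials in $\theta$ over a common positive denominator. Suppose that all degrees at the input of a layer are at most $\Delta\ge1$. Putting $t$ pixels over one denominator gives degree $O(t\Delta)$. The mean $\mu$ and the final pooling involve at most $n^2$ pixels, and all other operations involve $O(1)$. A layer therefore multiplies the degree by $O(n^2)$, and by only $O(1)$ if it uses neither of these two operations.

Each test is thus the sign of a polynomial of degree $n^{O(d)}$, determined by the earlier outcomes. As in [5], we apply Fact 1 once per stage. This gives $(mn^d)^{O(Wd)}$ joint traces and proves (i).

*(ii)* Define the *cut network* by taking the first $d-1$ layers and replacing their means by free variables $u_1,\dots,u_{d-1}>0$. Fix one image. All operations in the cut network are local. Hence a test depends on only $N2^{O(d)}$ earlier tests, those in its receptive field. Given their outcomes, it is the sign of a polynomial of degree $2^{O(d)}$ in $(\theta,u)$.

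Apply Fact 1 stage by stage to a single receptive field, in $W+d-1$ variables. The field has at most $2^{O(Wd(d+\log N))}$ realizable traces. Collect the polynomial of every test under every realizable trace of its field, and add the $u_l$. This gives a set $\mathcal P$ of $2^{O(E)}$ polynomials of degree $2^{O(d)}$. By induction over the tests, their signs determine the whole trace of the cut network.

Next apply Fact 2 to the set $\mathcal P$ of each image, and Fact 1 to the union of the $m$ resulting sets $\mathcal Q$. This divides parameter space into

$$\big(m2^{dE}\big)^{O(W)}\tag{6}$$

cells. On each cell, the set of sign vectors of each $\mathcal P(\theta,\cdot)$ is fixed. By Fact 1 in $d-1$ variables, it has size $2^{O(dE)}$.

The first $d-1$ layers of the actual network coincide with the cut network at one value of $u$. So on each cell, the actual trace of these layers on each image belongs to a fixed list of $2^{O(dE)}$ *candidates*. This count includes a factor $2^{d-1}$ for the tests $\mu>0$.

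Fix a cell. For every image and candidate, write down the test polynomials from (i). There are $m2^{O(dE)}$ of them, of degree $n^{O(d)}$, in $\theta$ alone. At any $\theta$ in the cell, the actual trace agrees with the signs of its own polynomials. No other candidate does: at the first test where it differs from the actual trace, the two use the same polynomial.

The signs therefore determine the joint trace. By Fact 1, their number is again bounded by (6). Layer $d$ and the fully connected layers add $O(1)$ stages, each contributing another such factor. Hence $m=O(W\log m+WdE)$, which proves (ii).

*(iii)* For (F), the $u_l$ are constants. The signs of the $m2^{O(E)}$ polynomials in the sets $\mathcal P$ then determine the traces of the first $d-1$ layers directly. The remaining $O(1)$ stages have degree $2^{O(d)}n^2=n^{O(1)}$. Fact 1 gives $(m2^E)^{O(W)}$ joint traces.

*(iv)* Given the earlier outcomes, write the input of layer $l$ as $X^l/\Gamma_{l-1}$, where $X^1$ is the image and $\Gamma_0=1$. The filter outputs have numerators $\sum_ik_{ij}*X_i^l+b_j\Gamma_{l-1}$. Rectification, pooling and centering turn these into fixed linear combinations $X^{l+1}$. The output of the layer is $X^{l+1}/\Gamma_l$, where $\Gamma_l>0$ and

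$$\Gamma_l^2=\epsilon_0\Gamma_{l-1}^2+\operatorname{mean}\big((X^{l+1})^2\big).\tag{7}$$

Give each parameter weight $1$ and give $\Gamma_l$ weight $l$. Then $X^{l+1}$ has weighted degree at most $l$, and each test is the sign of a polynomial in $\theta,\Gamma_1,\dots,\Gamma_d$ of weighted degree at most $d+d'$.

Let $\Gamma_l$ be the last radical in such a polynomial. Using (7), reduce it to $a+b\Gamma_l$ without raising the weighted degree. Its sign is determined by the signs of $a$, $b$ and $a^2-b^2\Gamma_l^2$, which by (7) are free of $\Gamma_l$. Repeating this, we replace each test by at most $3^d$ polynomials in $\theta$ of degree at most $2^d(d+d')$. Both numbers are $n^{O(1)}$. Applying Fact 1 once per stage gives $(mn)^{O(Wd)}$ joint traces. ■

## IV. Training set size

For small $\epsilon$ and $\delta$, the number of examples necessary and sufficient to learn every target in $\mathcal H$, under every distribution, to error $\epsilon$ with probability $1-\delta$ is $\Theta\big((\mathrm{VCdim}(\mathcal H)+\log(1/\delta))/\epsilon\big)$ [16], [17]. The following consequences of Theorems 1 and 2 are therefore statements about training set size. We assume $d\ge d_0$ and $N\ge17$.

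### A. High resolution

**Corollary 1** *Suppose $\log n\ge Wd(d+\log N)$. With the affine bank, the VC dimension is $\Theta(Wd\log n)$ for (C) and $O(W\log n)$ for (F).*

The two architectures have the same parameters and the same operation count up to a constant factor. Yet computing $\mu$ from the image raises the required number of examples, at fixed confidence, by a factor $\Omega(d)$.

### B. Smallest resolution

**Corollary 2** *Fix $N$ and take the smallest admissible $n$, so that $W=\Theta(d)$ and $\log n=\Theta(d)$. The VC dimension is*

(i) *$\Omega(d^3)$ for the layers of [1], that is, the tanh bank with (C),*

(ii) *$\Omega(d^3)$ and $O(d^4)$ for the affine bank with (C),*

(iii) *$\Theta(d^3)$ for the affine bank with (L).*

Part (ii) establishes a $d^4$ law whose constant does not grow with the image. Part (i) shows that no law with exponent below $3$ holds for the networks of [1]. It also gives VC dimension $\Omega(W^3)$, beyond the $O(W^2)$ limit for piecewise polynomial networks without weight sharing.

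## V. Conclusion

The image-wide mean in a normalization sublayer makes the logarithm of the resolution multiply both the depth and the number of parameters in the VC dimension. For rectified linear CNNs, we determined the exact order $Wd\log n$ under layer normalization at every admissible resolution, and under contrast normalization at high resolution.

These are worst-case results. The construction uses weights of very high precision, and we make no claim that training finds them. Two questions remain open: the gap between $d^3$ and $d^4$ in Corollary 2(ii), and whether an upper bound logarithmic in $n$ holds for the tanh bank or for (R).
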